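# DETERMINISTIC NODES AND THE ORDER OF INFLUENCE DIAGRAM REDUCTIONS

Claude

*Autonomous unpublished manuscript*

A probabilistic influence diagram can be solved with three reductions: deleting a barren node, propagating a deterministic node, and reversing an arc. We ask how small these reductions can keep the tables while eliminating every node outside the query, and whether anything is lost by eliminating the nodes one at a time. Tables are stored in full, and the reductions use the fact that a node is deterministic but not its particular function. Let $n$ be the number of nodes and $k$ the closure width, a version of treewidth that does not charge for determined variables. Counting the data and the answer, every solution has a table on at least $k$ variables. Some solution, of length linear in $n$ for fixed $k$, keeps every table to $2^{O(k^2\log k)}$ variables, whatever the value of $n$. When nodes are eliminated one at a time, $k(\log_2 n+3)$ variables suffice, but for each fixed $k\ge 8$ there are diagrams of closure width at most $k$ on which every order needs $\Omega(k\log n/\log\log n)$. Thus the three reductions can keep the number of variables in a table bounded exactly when the closure width is bounded, and a good order of the nodes is not always enough to do it.

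---

Many variables in an applied model are computed from other variables. Totals, costs and logical conditions are examples. They can make a graph dense while adding no uncertainty, so an efficient method of inference should pay little for them.

Shachter (1988) gave such variables their own node type and their own reduction. Together with barren node deletion and the arc reversal of Howard and Matheson (1984) and Olmsted (1983), it solves any inference problem. He combined these *simple reductions* into *node reductions*, each of which eliminates one node, and left the most efficient order of the nodes as an open problem (see also Ezawa 1986).

If no node is deterministic, the cost of the best order is governed by treewidth, since the reductions work on the same decomposable graphs as the undirected methods (Shachter, Andersen and Poh 1990). Darwiche (2020, 2022) showed that deterministic nodes permit much more. His method places several copies of each function in a jointree and then removes variables from the clusters. Its measure of cost, *causal treewidth*, can be bounded when treewidth is not (Chen and Darwiche 2022).

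The reductions have no copies to work with. Each node holds one table, and rewriting it for one purpose can spoil it for another. This suggests two questions that we have not seen asked. How much of the saving from determinism can the reductions obtain? And does it matter that they are customarily grouped into node reductions?

We show that the simple reductions achieve bounded tables on every class of bounded causal treewidth, for queries of bounded size, and we characterize all the classes on which they do so. The previous guarantee known to us required bounded treewidth. We also show that the grouping matters. It costs at most a factor of order $\log n$ in the number of variables per table, and it can cost a factor of order $\log n/\log\log n$. Without deterministic nodes it costs nothing.

Section 1 gives an example, and Section 2 defines the reductions and their cost. Section 3 introduces closure width and proves that it is a lower bound. Sections 4 and 5 construct solutions with bounded tables. Sections 6 and 7 prove the upper and lower bounds for node reductions. Section 8 contains conclusions and the questions that remain.

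## 1. An Example with Deterministic Nodes

Suppose that $m\ge2$ quantities are computed from one uncertain variable $u$, and that neighboring quantities are then combined in rounds until one is left. The deterministic nodes are $(i,j)$ for $1\le i\le m$ and $1\le j\le m-i+1$. Each node on level $i=1$ has predecessor $u$. On the higher levels, $(i,j)$ has predecessors $(i-1,j)$ and $(i-1,j+1)$. We want the distribution of the top node, which we call node 0.

This pyramid contains a large grid, so its treewidth grows with $m$. Nevertheless it is easy to solve. If we eliminate the levels from the bottom up, each node is a function of $u$ alone when its turn comes, and no table has more than three variables.

The procedure that Shachter states explicitly always reduces a predecessor of node 0, and here it does badly. The argument is that of Cook (1974). Stop when a node on level 1 first becomes a predecessor of node 0. It has a path to node 0 whose intermediate nodes have all been eliminated. Each of the $m-1$ higher nodes on this path has a second predecessor. From that predecessor, continue diagonally away from the path down to level 1. These $m-1$ lines are disjoint from each other and from the path. The highest surviving node on each is a predecessor of node 0, which therefore has at least $m$ predecessors.

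The successful order works because it overwrites the functions inside the pyramid. In a larger model, overwriting has a price. Once $(5,1)$ has been expressed in terms of distant variables, the diagram no longer shows that $(4,1)$ and $(4,2)$ determine it, and another part of the calculation may need that fact. The main task below is to resolve such conflicts.

## 2. Diagrams and Their Reductions

A *diagram* is an acyclic directed graph on a set $N$ of $n$ nodes, with a set $F\subseteq N$ of deterministic nodes. The other nodes are probabilistic. Node $j$ has predecessors $C(j)$, and its table is indexed by its *family*, $\{j\}\cup C(j)$. Paths in a diagram are directed. The set $W(J)$ of *weak predecessors* consists of $J$ and all nodes with a path to $J$. A list of nodes is *ordered* if every path runs forward in it.

We are given a nonempty set $Y$ of nodes to retain. For the inference problem $\Pr\{X_0\mid X_K\}$ it is $Y=\{0\}\cup K$. The three simple reductions act on the graph as follows.

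- **Deletion.** A node outside $Y$ with no successors is removed.
- **Propagation.** If $i\in C(j)$ is deterministic, $C(j)$ becomes $(C(j)\setminus\{i\})\cup C(i)$.
- **Reversal.** If $i\in C(j)$ is probabilistic and there is no other path from $i$ to $j$, let $U$ be the union of their families. The family of $j$ becomes $U\setminus\{i\}$, the family of $i$ becomes $U$, and both nodes are now probabilistic.

The *node reduction* of a deterministic node $v$ propagates it into all its successors and deletes it. For a probabilistic node $v$, it reverses the arcs to the successors, taken in an ordered list with node 0 last if present, and then deletes $v$. Let $U$ be the union of the families that contain $v$ beforehand. Three facts follow from the definitions.

- **(R1)** Only $v$ and its successors change, and every family formed is a subset of $U$.
- **(R2)** Each successor keeps its other predecessors and acquires those of $v$.
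- **(R3)** If $v$ is probabilistic, its last successor ends with the family $U\setminus\{v\}$.

Nodes outside $W(Y)$ can be deleted at once, so we assume that initially $N=W(Y)$. A *solution* is a sequence of simple reductions that leaves only $Y$. For an inference problem one may stop as soon as $C(0)\subseteq K$. This makes no difference when $K$ is empty. For other $K$, our lower bound refers to the complete elimination.

The *width* of a solution is the size of the largest family that ever occurs, or $|Y|$ if that is larger. Let $\rho$ be the least width of any solution, and $\nu$ the least width of a solution made of node reductions. Clearly $\rho\le\nu$.

## 3. Closure Width

In this section we define the parameter that controls $\rho$ and prove that no solution can do better.

The *interior* and the *boundary* of a set $A\subseteq N$ are

$$A^\circ=\{d\in A\cap F: C(d)\subseteq A\},\qquad \partial A=A\setminus A^\circ .$$

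The variables on the boundary determine all the variables in $A$. Since $(A\cap B)^\circ=A^\circ\cap B^\circ$ and $(A\cup B)^\circ\supseteq A^\circ\cup B^\circ$, we have

$$|\partial(A\cap B)|+|\partial(A\cup B)|\le|\partial A|+|\partial B|. \tag{1}$$

A *decomposition* is a tree with a *bag* $B_t\subseteq N$ at each vertex $t$. Each family, and also $Y$, must lie in some bag, and the bags containing any given node must form a subtree (Robertson and Seymour 1986). The *closure width* is the least $k$ for which there is a decomposition such that $Y$, every family, and every $\partial B_t$ have at most $k$ nodes. It is a variant of the closure tree-width that Adler (2008) introduced for databases.

The pyramid has $k=3$, as the single bag $N$ shows. If $F$ is empty, bags are charged their full size and we recover treewidth plus one.

To compare $k$ with causal treewidth, we use the following properties of the thinned jointrees of Chen and Darwiche (2022); see also Han, Chen and Darwiche (2023, Section 2.3). Such a jointree is a tree of clusters in which every family is the cluster of at least one leaf. The clusters containing a probabilistic node are connected. The clusters containing a deterministic node may form several components, but each component includes a leaf holding that node's family. If the causal treewidth is $c$, there is such a tree with clusters of size at most $c+1$.

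**Proposition 1. (Comparison with Causal Treewidth).** *If a diagram has causal treewidth $c$ and $Y=\{0\}\cup K$, then $k\le c+1+|K|$.*

**Proof.** Put each node $v$ into every bag of the smallest subtree spanning its clusters. Suppose that $v$ is in $B_t$ but not in the cluster at $t$. Then $v$ occurs in two branches at $t$, so it is deterministic and both branches hold its family. Hence $C(v)\subseteq B_t$ and $v\in B_t^\circ$. Thus $\partial B_t$ lies in the cluster at $t$. Now add $K$ to every bag. ∎

**Theorem 1. (Necessary Width).** *Every diagram satisfies $k\le\rho$.*

**Proof.** Take a solution of width $\rho$. We show by backward induction that, at every stage, the current diagram restricted to the current $W(Y)$ has a decomposition with boundaries of size at most $\rho$. At the end the single bag $Y$ will do.

Consider one reduction, and let $W'$ be the set $W(Y)$ after it. It is enough to decompose the earlier diagram on some set that contains $Y$ and is closed under predecessors. Intersecting the bags with the earlier $W(Y)$ then adds nothing to any boundary. If the reduction changes no node of $W'$, we can use $W'$ itself. This covers deletions.

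Suppose that $i$ was propagated into $j\in W'$. Add $i$ to every bag containing $C(i)$. These bags form a subtree, which meets the bags already containing $i$, if there are any. Node $i$ is interior wherever it was added. Every bag that contained the new family of $j$ now contains the old one. We obtain a decomposition on $W'\cup\{i\}$, and no boundary has grown.

Suppose that the arc from $i$ to $j$ was reversed, and let $U$ be the new family of $i$. It contains both old families, and $|U|\le\rho$. If $i\in W'$, keep the decomposition. If only $j\in W'$, attach a new bag $U$ to a bag containing $U\setminus\{i\}$. Neither node was interior to a bag after the reversal, so again no boundary grows. ∎

If $F$ is empty, eliminating the nodes from the leaves of a decomposition toward a bag containing $Y$ gives $\nu\le k$ by (R1). In that case $k=\rho=\nu$.

## 4. Solving with a Shallow Decomposition

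We now turn to upper bounds. This section treats decompositions whose interiors contain no long paths. The next section removes that assumption.

To *pull node $j$ back to a set $T$*, we call the following procedure for each $i\in C(j)\setminus T$. It changes no table except that of $j$.

```
DEFINE PROCEDURE clear(i, j, T) TO BE
  BEGIN
    M ← C(i) \ (C(j) ∪ T)
    Propagate i into j
    FOR EACH i′ ∈ M DO clear(i′, j, T)
  END.
```

**Proposition 2. (Pulling Back).** *Suppose that every path that avoids $T$ and ends in $C(j)$ has at most $h$ nodes, all of them deterministic with at most $b$ predecessors. Then pulling back ends with $C(j)\subseteq T$. At all times the family of $j$ has at most $hb$ nodes that are neither in $T$ nor in its initial family. The number of propagations is bounded by a function of $|C(j)|$, $b$ and $h$.*

**Proof.** The arguments $i$ of the active calls lie along a path of the stated kind. Hence each propagation is permitted, and the recursion has depth at most $h$ and branching at most $b$. By induction, the net effect of a completed call on $C(j)\setminus T$ is to remove $i$. Any extra member of the family therefore belongs to the set $M$ of an active call. ∎

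**Theorem 2. (Shallow Decompositions).** *Suppose that each bag of a decomposition is partitioned into $I_t\subseteq B_t^\circ$ and $Z_t$, and that no path inside $I_t$ has more than $h$ nodes. Suppose also that $Y$, every $Z_t$ and every family have at most $b$ nodes. Then there is a solution of width at most $(h+3)b$, whose length is at most $n$ times a function of $b$ and $h$. The assumption $N=W(Y)$ is not needed.*

**Proof.** Attach a new bag $Y$ to a bag containing $Y$, give it $I=\varnothing$, and make it the root. We remove the other bags one leaf at a time, maintaining two conditions:

1. Every family lies in a remaining bag and has at most $2b$ nodes.
2. For every remaining bag $s$, the nodes of $I_s$ are unchanged.

Let $t$ be a leaf with parent $p$. The nodes of $E=B_t\setminus B_p$ occur in no other remaining bag. Let $H$ be the set of nodes whose families meet $E$. These families lie in $B_t$. By condition 2, $H$ is disjoint from $I_s$ for every remaining $s\ne t$. In particular, $H\setminus E\subseteq Z_p$.

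First pull every node of $H$ back to $Z_t$. The paths in Proposition 2 stay inside $I_t$. A node already pulled back has no predecessor in $I_t$, so these paths have at most $h$ nodes. Each family therefore has size at most $2b+b+hb$.

The nodes of $E\cap I_t$ now have no successors, and we delete them. The remaining nodes of $H$ have their families in $(Z_t\cup Z_p)\cap B_t$. Apply node reductions to $E\cap Z_t$ in any order. By (R1), only nodes of $H$ change, and their families stay in this set of at most $2b$ nodes.

All of $E$ has been eliminated, so any family that lies in $B_t$ also lies in $B_p$. Both conditions hold after $t$ is removed. If $E$ is empty, no work was done. Otherwise $|H|\le|E|+b$, and the number of reductions is at most $|E|$ times a function of $b$ and $h$. ∎

## 5. Flattening the Deterministic Nodes

In general an interior can be as deep as the pyramid, and different interiors can overlap. We show that one sequence of propagations makes all sets with small boundaries shallow at the same time.

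In this section, interiors, boundaries and weak predecessors always refer to the *original* diagram.

An *$r$-region* is a set $Q$ that is maximal under inclusion subject to $|\partial Q|\le r$. For $d\in Q^\circ$, let $\Gamma_Q(d)$ consist of the nodes with an original path to $d$ inside $Q^\circ$, including $d$ itself. Let $Z_Q(d)$ consist of the nodes of $\partial Q$ with an original arc into $\Gamma_Q(d)$. These are the boundary nodes from which $d$ is computed.

The second part of the next proposition adapts the branching argument for important separators (Marx 2006; Chen, Liu and Lu 2009).

**Proposition 3. (Properties of Regions).**

*(i) Distinct $r$-regions $Q$ and $Q'$ satisfy $|\partial(Q\cap Q')|\le r-1$.*

*(ii) For any node $d$, the union of the sets $Z_Q(d)$, over all $r$-regions $Q$ with $d\in Q^\circ$, has fewer than $(r+1)!$ nodes.*

**Proof.** Maximality gives $|\partial(Q\cup Q')|\ge r+1$, so (i) follows from (1).

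For a set $A$, choose $\hat A$ to be a largest set among those supersets of $A$ that have the smallest boundary. Every proper superset of $\hat A$ has a strictly larger boundary. If $A$ lies in an $r$-region $Q$, then $|\partial\hat A|\le r$ and $|\partial(Q\cap\hat A)|\ge|\partial\hat A|$. By (1), $|\partial(Q\cup\hat A)|\le r$, and hence $\hat A\subseteq Q$.

We may assume that $d$ is interior to some $r$-region. Build a search tree whose root is $\hat\Phi$, where $\Phi$ is the family of $d$. The children of a set $A$ are the sets $\widehat{A\cup C(z)}$, for deterministic $z\in\partial A$, whose boundaries have size at most $r$. Boundary size increases strictly from parent to child, and a set with boundary size $i$ has at most $i$ children. By downward induction on $i$, the boundaries in the subtree of such a set have total size at most $(r+1)!/i!-1$.

Given an $r$-region $Q$ with $d\in Q^\circ$, start at the root. While the current set $A$ has a node $z\in\partial A\cap Q^\circ$, move to the corresponding child, which again lies in $Q$. We stop at a set with $d\in A^\circ$ and $\partial A\subseteq\partial Q$. A path followed backward from $d$ inside $Q^\circ$ cannot leave $A^\circ$. Hence $Z_Q(d)\subseteq\partial A$, which proves (ii). ∎

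The next theorem uses sets $\sigma(v)$ to keep track of the nodes whose new arcs may reach $v$ or jump over it. We write $\sigma(A)=\bigcup_{v\in A}\sigma(v)$.

**Theorem 3. (Flattening).** *Suppose that every family has at most $k$ nodes, and let $\kappa=k\cdot 2!\,3!\cdots(k+1)!$. There are sets $\sigma(v)$ of size at most $\kappa$, and a sequence of propagations, with the following properties.*

*(a) Afterward, the family of $v$ lies in $\sigma(v)$.*

*(b) If $y\in\sigma(v)$, there is an original path from $y$ to $v$ with $y\in\sigma(v')$ for every node $v'$ on it.*

*(c) If $|\partial A|\le k$, no path in the new diagram visits more than $2^k$ nodes of $A^\circ$.*

*Throughout the sequence, families have at most $(2^k+2)\kappa$ nodes. Its length is at most $n$ times a function of $k$.*

**Proof.** Fix an ordered list of the nodes. A new arc made by propagation abbreviates an existing path. Therefore the list stays ordered, and every later path is a subsequence of an earlier one.

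We proceed in stages $r=0,\dots,k$. After stage $r$, properties (a) and (b) will hold for sets $\sigma_r(v)$ of size at most $\kappa_r=k\prod_{i=1}^r(i+1)!$, and (c) will hold with $r$ in place of $k$.

For stage 0, let $\sigma_0(v)$ be the original family. Call a node a *constant* if all its weak predecessors are deterministic. A set with empty boundary consists of constants. Visit the constants in order, and propagate into each one all its predecessors, which by then have none of their own. No family grows, and afterward a path visits at most one constant.

Now let $r\ge1$ and $h=2^{r-1}$. For the rest of the proof, a region means an $r$-region. Define

$$\sigma_r(v)=\sigma_{r-1}(v)\ \cup\bigcup_{Q:\ v\in Q^\circ}\sigma_{r-1}(Z_Q(v)).$$

The size bound follows from Proposition 3(ii). To check (b), take $y\in\sigma_{r-1}(z)$ with $z\in Z_Q(v)$. Follow the path from $y$ to $z$ given by the preceding stage, and continue to $v$ inside $Q^\circ$. Every node $v'$ of the continuation has $z\in Z_Q(v')$, and so has $y\in\sigma_r(v')$.

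*The nodes to be changed.* Let $\mu(Q)$ be the position in the list of the last node of $\partial Q$, or zero if there is none. Call a node *late for $Q$* if its position exceeds $\mu(Q)$. A path starting at a late node avoids $\partial Q$. Following it backward from its end shows that

$$d\in Q^\circ,\quad x\in W(d),\quad x\text{ late for }Q\quad\Longrightarrow\quad x\in Q^\circ. \tag{2}$$

Any node of $Q^\circ$ that is not late is interior to the part of $Q$ before position $\mu(Q)$. That part has at most $r-1$ boundary nodes. The preceding stage therefore ensures that, from now on,

$$\text{a path visits at most } h \text{ nodes of } Q^\circ \text{ that are not late for } Q. \tag{3}$$

Call $d\in Q^\circ$ *deep in $Q$* if the diagram at the start of the stage has a path of $h+1$ nodes, all in $W(d)$ and all late for $Q$. The key fact is that, for distinct regions $Q$ and $Q'$,

$$d\text{ deep in }Q\ \text{ and }\ d\in (Q')^\circ\quad\Longrightarrow\quad\mu(Q')>\mu(Q). \tag{4}$$

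If not, the $h+1$ nodes would be late for both regions. By (2) they would lie in $(Q\cap Q')^\circ$. This contradicts Proposition 3(i) and property (c) of the preceding stage. It follows from (4) that a node is deep in at most one region.

*The propagations.* Process the regions in decreasing order of $\mu$. Within a region $Q$, process its deep nodes in list order. Pull each such node $d$ back to

$$T(d)=\sigma_{r-1}(Z_Q(d)).$$

To see that this is possible, consider a node $x\in\Gamma_Q(d)$ just before $d$ is processed.

If $x\ne d$ is deep in $Q$, it has been processed already, and its predecessors lie in $T(x)\subseteq T(d)$.

Otherwise $x$ has not been changed in this stage. Indeed, if it is deep in another region, (4) says that region has smaller $\mu$ and is still waiting. Let $y$ be a predecessor of $x$, and take the original path from $y$ to $x$ given by (a) and (b) of the preceding stage. If this path lies in $Q^\circ$, then $y\in\Gamma_Q(d)$. If it does not, its last node outside $Q^\circ$ belongs to $Z_Q(d)$, and so $y\in T(d)$.

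Thus a path that avoids $T(d)$ and ends in $C(d)$ lies in $\Gamma_Q(d)$ and consists of deterministic nodes. Only its first node can be deep in $Q$. Its nodes that are not deep in $Q$ form a path that existed at the start of the stage. At most $h$ of them are late, or else the last would be deep. By (3), at most $h$ of them are not late.

Proposition 2 now applies with path length $2h+1$. The initial family of $d$ and the set $T(d)$ both lie in $\sigma_r(d)$. The family therefore never exceeds $(2h+2)\kappa_r$ nodes, and it finishes inside $\sigma_r(d)$. This proves (a) and the bound on families. Each node is pulled back at most once per stage, which gives the bound on length.

*The resulting depth.* Every set with boundary size at most $r$ lies in a region, so it is enough to prove (c) for a region $Q$. Suppose that a path in the new diagram visits more than $h$ late nodes of $Q^\circ$, and let $x$ be the last of them. The path is a subsequence of one that existed at the start of the stage, so $x$ is deep in $Q$. Its predecessors now lie in $T(x)\subseteq W(\partial Q)$, and none of these is late. This is impossible, since the path visits a late node before $x$. Together with (3), this gives the bound $2h=2^r$. ∎

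Flattening may carry a node's predecessors past the boundary of a bag. Property (b) limits the damage, as we now show.

**Theorem 4. (Sufficient Width).** *A diagram of closure width $k$ has a solution of width at most*

$$(2^k+3)\,k\kappa=2^{O(k^2\log k)},$$

*whose length is at most $n$ times a function of $k$.*

**Proof.** Take a decomposition with $|\partial B_t|\le k$, and apply Theorem 3. On the same tree, use the bags $\sigma(B_t)$. By (a), they cover the new families and $Y$. By (b), for each $y$ the set $\{v:y\in\sigma(v)\}$ is connected by original arcs. The old bags meeting this set form a subtree, and they correspond exactly to the new bags containing $y$. We therefore have a decomposition of the new diagram.

Let $I_t=B_t^\circ$ and $Z_t=\sigma(B_t)\setminus I_t$. The nodes of $I_t$ are still deterministic, and their new families lie in $\sigma(B_t)$.

If $y\in Z_t$, take the path in (b) from $y$ to a node of $B_t$. Its last node outside $B_t^\circ$ lies in $\partial B_t$. Hence $Z_t\subseteq\sigma(\partial B_t)$ and $|Z_t|\le k\kappa$. By (c), Theorem 2 applies with $b=k\kappa$ and $h=2^k$. ∎

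**Corollary 1. (Bounded Tables).** *A class of problems has solutions of bounded width if and only if its closure width is bounded. This includes every class in which causal treewidth and $|K|$ are bounded. If the number of outcomes per variable is also bounded, these solutions perform $O(n)$ arithmetic operations on the tables.*

## 6. Reducing One Node at a Time

The solutions above propagate a node into some of its successors while keeping it available to others. A node reduction cannot do this. In this section we show that the restriction costs at most a logarithmic factor. The proof uses the familiar recursion on balanced separators (Bodlaender et al. 1995).

**Theorem 5. (A Good Order).** *Every diagram satisfies $\nu\le k(\log_2 n+3)$. In particular, $\nu\le\rho(\log_2 n+3)$.*

**Proof.** Take a decomposition with $|\partial B_t|\le k$. After absorbing each bag that is contained in a neighbor, we have at most $n$ bags. Choose a vertex whose removal leaves components of at most half the size, and repeat within each component. This arranges the bags in a new rooted tree with at most $\log_2 n+1$ levels. Ancestors below refer to this tree, and each vertex is its own ancestor.

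For a node $v$, let its *owner* $o(v)$ be the first bag chosen that contains it. The owner is an ancestor of every bag containing $v$. Call $v$ *kept* if $v\in\partial B_{o(v)}\cup Y$. Let $V_t$ consist of $Y$ and the kept nodes owned by ancestors of $t$. Then $|V_t|\le k(\log_2 n+2)$.

First reduce the nodes that are not kept, following an ordered list. Such a node $v$ is deterministic, and its original predecessors lie in $B_{o(v)}$. By induction, its predecessors lie in $V_{o(v)}$ when its turn comes. A family that started in $B_t$ can therefore acquire only nodes of $V_t$. Its size stays at most $k+|V_t|$, and at the end of this pass it lies in $V_t$.

Next reduce the kept nodes outside $Y$, in decreasing order of the depths of their owners. We maintain that every family lies in some $V_t$. If such a family contains the node $v$ being reduced, then $o(v)$ is an ancestor of $t$, and all surviving nodes of $V_t$ lie in $V_{o(v)}$. By (R1), the reduction forms only subsets of $V_{o(v)}$.

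The second inequality follows from Theorem 1. ∎

## 7. Diagrams with No Good Order

We now show that the dependence on $n$ cannot be removed. First we need a way to locate a large family in an arbitrary sequence of node reductions.

Time is measured by the number of completed node reductions. For $A\subseteq N$, let $R_\tau(A)$ be the set of nodes $x$ that survive at time $\tau$ and have an original path to $A$ on which every node other than $x$ has been eliminated. This includes the surviving nodes of $A$. Say that $A$ is *covered* at time $\tau$ if $R_\tau(A)$ lies in one current family. For a set $P$, let $A(P)$ be the union of the original families that meet $P$.

**Proposition 4. (Forced Families).** *Let $P$ be a nonempty set of originally probabilistic nodes, connected by original arcs when directions are ignored. In any sequence of node reductions, $A(P)$ is covered once all of $P$ has been eliminated.*

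**Proof.** By (R2), every node keeps a path to $Y$. Each node therefore has a successor when it is reduced. Induction using (R2) also shows that the predecessors of a surviving node include $R_\tau$ of its original predecessors.

Suppose that $v$ is reduced next. If $v\notin R_\tau(A)$, that set does not change. Otherwise

$$R_{\tau+1}(A)\subseteq (R_\tau(A)\cup C(v))\setminus\{v\}, \tag{5}$$

where $C(v)$ is the current set of predecessors. By (R2), a covered set remains covered. If the covering family was that of $v$, any successor takes over. In particular, every original family is always covered.

Now use induction on $|P|$. Let $v$ be the last node of $P$ to be reduced, and let $P_1,P_2,\dots$ be the components of $P\setminus\{v\}$. Then $A(P)$ is the union of the sets $A(P_i)$ and the original families containing $v$. Each of these sets contains $v$, and each is covered just before $v$ is reduced. Their covering families therefore all contain $v$. Since $v$ is probabilistic, (R3) and (5) show that its last successor covers $A(P)$. ∎

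The idea of the construction is to offer two groups of deterministic nodes, each of which could summarize the history before it. Whichever group is used up first exposes its history to the rest of the diagram. We repeat this choice $L$ times.

Fix positive integers $q$ and $L$, and let $m=2qL$. A *panel* $g$ consists of a set $U_g$ of $q$ probabilistic nodes without predecessors, and a set $D_g$ of $m$ deterministic nodes. The predecessors of each node in $D_g$ are $U_g$ and the panel's *input* node, if it has one.

Build a rooted tree of depth $L$ in which each vertex holds two panels. The root holds two panels without inputs. Suppose that a vertex of depth less than $L$ holds $g$ and $g'$. For each $z\in D_g$ it has a child holding $g'$ and a new panel with input $z$. We say that this child *retires* $g$. The vertex has another $m$ children, with the roles of $g$ and $g'$ exchanged.

Give each vertex a *chain*, which is a path of $2m$ new probabilistic nodes, one for each $z$ in its two sets $D_g$ and $D_{g'}$. Add the following arcs.

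- At a leaf, add an arc from $z$ to its chain node.
- At any other vertex, add an arc to the chain node for $z$ from the last chain node of the child belonging to $z$.
- If the vertex retires a panel $e$, add arcs from $U_e$ to its first chain node.

Finally, make the last chain node of the root the only predecessor of a deterministic node 0, and let $Y=\{0\}$. Call the diagram $G(q,L)$. Every panel is held by some leaf, so $N=W(Y)$.

**Theorem 6. (Every Order Is Wide).** *The diagram $G(q,L)$ satisfies*

$$k\le 3q+5,\qquad \rho\le 12q+20,\qquad \nu\ge qL .$$

*For fixed $q$ and growing $L$, this gives $\nu\ge(1-o(1))\,q\log n/\log\log n$.*

**Proof.** The chain nodes and node 0 form a tree, which we use for a decomposition. The bag of node 0 is its family. The bag of a chain node contains its family, the two panels held by its vertex, their inputs, and $U_e$ if that vertex retires $e$. Every family lies in a bag. The vertices holding a panel form a subtree, and each vertex that retires it is a child of one of them. It follows that the bags containing any given node are connected.

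In the bag of a chain node, let $I_t=D_g\cup D_{g'}$. These nodes are interior, and there are no arcs among them. The rest of the bag has at most $3q$ nodes from the sets $U$, two inputs and three chain nodes. Families have at most $q+2$ nodes. Hence $k\le3q+5$, and Theorem 2 with $h=1$ gives the bound on $\rho$.

Now suppose that some order of node reductions has width $\lambda\le qL-1$, so that $m\ge2\lambda+2$. For a vertex $t$, let $P_t$ be the connected set of all chain nodes in its subtree. Let $\phi(t)$ be the time when the last of them is eliminated. For a panel $g$, let $\beta(g)$ be the first time when at most $\lambda$ nodes of $D_g$ survive. If a leaf $\ell$ holds $g$, then $D_g\subseteq A(P_\ell)$, and Proposition 4 gives

$$\beta(g)\le\phi(\ell). \tag{6}$$

We descend from the root. At each vertex other than a leaf, name its panels so that $\beta(g)\le\beta(g')$. At least $m-\lambda$ nodes of $D_g$ have been eliminated by time $\beta(g)$. Call the children belonging to these nodes *eligible*, and move to the eligible child with the smallest $\phi$.

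After retiring $L$ different panels we reach a leaf $\ell$. Let $\tau=\phi(\ell)$. At each step we kept the panel with the later $\beta$. Working backward from (6), we see that every panel met on the descent has $\beta\le\tau$.

Let $g$ be one of the retired panels, and let $u\in U_g$. We claim that $u$ survives at time $\tau$. Otherwise, let $P$ be the component containing $u$ among the originally probabilistic nodes eliminated by then. At the step that retired $g$, there were at least $m-\lambda-1>\lambda$ other eligible children $t$, all with $\phi(t)>\tau$. For each of them, $P_t\cup\{u\}$ is connected and contains a survivor. Thus $P_t$ contains a survivor adjacent to $P$. These survivors are distinct and belong to $A(P)$. Proposition 4 then gives a family of more than $\lambda$ nodes, and this contradiction proves the claim.

Next we show that $u\in R_\tau(A(P_\ell))$. Let $z\in D_g$ be the node chosen when $g$ was retired. It has been eliminated by time $\tau$, and it is the input of another panel on the descent. If that panel is later retired, continue from $z$ to its chosen node, and so on. We eventually reach a panel held by $\ell$. By (6) and $m>\lambda$, one of its deterministic nodes has also been eliminated, and that node lies in $A(P_\ell)$. This gives the required path from $u$.

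Hence $R_\tau(A(P_\ell))$ contains all $qL$ nodes of the retired sets $U_g$. By Proposition 4 they lie in one family, which contradicts $\lambda<qL$.

The tree has between $(2m)^L$ and $2(2m)^L$ vertices, each contributing $\Theta(m)$ nodes. For fixed $q$, therefore, $\log n=(1+o(1))L\log L$. This gives the last assertion. ∎

Taking $q=1$, we obtain diagrams with at most two predecessors per node. The simple reductions solve all of them with width at most 32, while the width of the best order of node reductions grows without bound.

## 8. Conclusions

The three reductions on an influence diagram can exploit deterministic nodes well beyond the guarantee given by treewidth. They achieve bounded width precisely on the classes of bounded closure width. These include the classes of bounded causal treewidth with queries of bounded size, although the reductions never hold more than one table for a variable.

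Deterministic nodes also change the problem of finding an efficient solution. Without them, it is enough to choose an order of the nodes. With them, even the best order can be worse than the best solution by a factor of order $\log n/\log\log n$ in width, though never by more than order $\log n$. To avoid this loss, an implementation must go beyond whole node reductions, for instance by propagating a node into some successors while retaining it for others.

Several questions remain. The bound in Theorem 4 is independent of $n$ but very large in $k$, and we do not know whether a polynomial in $k$ would do. For diagrams of practical size, Theorems 2 and 5 will usually give better bounds. For fixed $k$, the bounds on node reductions differ by a factor of order $\log\log n$. Our constructions start from a decomposition, and we have not studied how to find one. Finally, we have treated diagrams without decisions. An optimized decision becomes a deterministic node, so the same conflicts can arise during the solution of a decision problem, where the timing of information further restricts the order of the reductions.
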